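# Efficiency and the Exact Limit of Acceleration for Pseudoconvex $\rho$-Convex Programs

Claude

*Autonomous unpublished manuscript*

Pseudoconvexity and $\rho$-convexity each support a duality theory for nonconvex programs. We determine what the two together are worth for computation when the dimension is unrestricted. Let $f$ be pseudoconvex and $\rho$-convex with $\rho<0$, and let it have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. The least error that a deterministic method can guarantee after $N$ evaluations of $f$ and $\nabla f$ is shown to be of order $LR^2/N^2+\min\{|\rho|R^2,LR^2/N\}$. The level $|\rho|R^2$ is exact. For fixed $\eta\in(0,1)$ and large $L/|\rho|$, error $(1+\eta)|\rho|R^2$ costs order $\sqrt{L/|\rho|}$ evaluations, while error $(1-\eta)|\rho|R^2$ costs order $L/|\rho|$. The latter lower bound holds even for randomized methods that can minimize exactly, at each step, the sum of $f$ and any $|\rho|$-convex function. For multiobjective programs with given multipliers, the corresponding exact level is $R^2$ times the amount by which Egudo's condition for Wolfe duality fails.

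## 1. Introduction and Preliminaries

This paper concerns the work needed to solve the multiobjective program

$$
\text{(VOP)}\qquad \text{Minimize }\ (f_1(x),\ldots,f_p(x))\quad\text{subject to }\ g_j(x)\le 0,\ \ j=1,\ldots,m,
$$

and its unconstrained single objective case

$$
\text{(P)}\qquad \text{Minimize }\ f(x),\quad x\in\mathbb R^n,
$$

when the functions are both pseudoconvex and $\rho$-convex. All objectives and constraints are differentiable on $\mathbb R^n$. We fix $R>0$ and write $B=\{x:\|x\|\le R\}$ and $r_+=\max\{r,0\}$.

**Definition 1.** A function $f$ is *pseudoconvex* if $\langle\nabla f(u),x-u\rangle\ge0$ implies $f(x)\ge f(u)$. A function $\psi:\mathbb R^n\to(-\infty,\infty]$ is *$\rho$-convex* [16] if $\psi-\rho\|\cdot\|^2$ is convex.

Let $f_i$ be $\rho_i$-convex and $g_j$ be $\sigma_j$-convex, and take multipliers $\tau_i>0$, $\sum_i\tau_i=1$, and $y_j\ge0$. Egudo [6, Theorem 2] proved weak duality between (VOP) and its Wolfe dual when

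$$
\bar\rho=\sum_{i=1}^p\tau_i\rho_i+\sum_{j=1}^m y_j\sigma_j \tag{1}
$$

is nonnegative. For the Mond–Weir dual he showed that it suffices instead to have each $f_i$ pseudoconvex and $\sum_jy_jg_j$ quasiconvex [6, Theorem 4]. We ask whether these two kinds of hypothesis reinforce each other. If (1) is only slightly negative and every function is pseudoconvex, is the program nearly as easy as a convex one?

**Definition 2.** For $\mu,L>0$ and $0\le\nu\le1$, the class $\mathcal F(\mu,L,\nu)$ consists of the pseudoconvex, $(-\mu)$-convex functions $f$ that have a global minimizer in $B$ and satisfy

$$
\|\nabla f(x)-\nabla f(u)\|\le L\|x-u\|^\nu\quad\text{for all }x\ne u .
$$

The *error* of a point $x$ is $f(x)-\min f$.

We allow a method to solve, at unit cost, any problem in which the weak convexity of $f$ is compensated in the manner of (1).

**Definition 3.** In a *call*, a method chooses a closed proper $\mu$-convex function $\psi$. It receives the least norm minimizer of the convex function $f+\psi$, together with the germ of $f$ at that point. An *$(N,q)$-method* makes $N$ adaptive rounds of at most $q$ simultaneous calls and then outputs a point. It may be randomized. We put

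$$
\bar N=N\log_2(2q).
$$

Taking $\psi$ to be the indicator function of a point gives an evaluation of $f$ and of all its derivatives that exist there. Other choices give exact proximal steps, and exact minimization of $f+\mu\|\cdot-u\|^2$ over any nonempty closed convex set.

The answer to our question is negative. A single call achieves error $\mu R^2$. Our main result, Theorem 3, shows that for $\nu=1$ no method can guarantee a fixed fraction less than this until $\bar N$ is of order $L/\mu$. By then the normalized gradient method, which makes no use of $\rho$-convexity, does as well. This determines the optimal error for (P) up to constant factors (Corollaries 1 and 2). For (VOP) we show that the corresponding level is exactly $|\bar\rho|R^2$ (Theorems 4 and 5). There we prove a lower bound on the work needed to pass the level, but no matching upper bound.

For convex functions with Lipschitz gradient, Nesterov [13] attained the error $O(LR^2/N^2)$, which is optimal [5, 12]. For Lipschitz quasiconvex functions, Nesterov [14] and Kiwiel [9] obtained error $O(1/\sqrt N)$ with normalized gradients. Hazan, Levy, and Shalev-Shwartz [7] gave the bound $O(LR^2/N)$ in the smooth case. All our upper bounds are direct applications of these methods.

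Two other lines of work suggest that acceleration should survive a small loss of convexity. Hinder, Sidford, and Sohoni [8] accelerated the minimization of quasar-convex functions. Carmon, Duchi, Hinder, and Sidford [3] showed that, in the search for stationary points, $(-\mu)$-convexity replaces the factor $L$ by $\sqrt{L\mu}$ up to logarithms. Recently Li and Pan [10] obtained optimal bounds for stationary points of nonsmooth weakly convex functions. For global minimization in $\mathcal F(\mu,L,1)$ with $\mu\ll L$, we know of no published lower bound beyond the convex one. Theorem 3 rules out, in particular, the bound $\sqrt{L\mu}\,R^2/\varepsilon$ on the number of evaluations that [3] might lead one to expect.

Some of our devices are familiar. Disclosing a hidden cell of a product set one factor at a time goes back to Nemirovski and Yudin [12]. Products of simplices are used in [18] for a different problem. Random hidden directions are used for parallel and proximal lower bounds in [2, 11, 17]. The new step is to carry out such a construction with a smooth pseudoconvex function whose negative curvature is almost the least possible for its depth.

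The following two lemmas will be invoked. Part (a) of the first is a standard criterion; compare [4].

**Lemma 1.** (a) *A differentiable function is pseudoconvex if every stationary point of its restriction to any line is a local minimizer of that restriction.*

(b) *Let $E:\mathbb R^n\to\mathbb R$ be convex. Suppose that for each $x$ there is a vector $\gamma$ with*

$$
E(\tilde x)\le E(x)+\langle\gamma,\tilde x-x\rangle+K\|\tilde x-x\|^2
$$

*for all $\tilde x$ near $x$. Then $\nabla E$ exists and is $2K$-Lipschitz.*

*Proof.* (a) Suppose that a restriction $\omega$ has $\omega'(0)\ge0$ and $\omega(1)<\omega(0)$. The largest maximizer of $\omega$ on $[0,1]$ is then stationary and is not a local minimizer.

(b) A convex function touched from above by a differentiable function is differentiable at the point of contact. The function $K\|\cdot\|^2-E$ lies locally above each of its tangents. If it exceeded one of its chords, the last point of greatest excess would contradict this. Hence it is convex, and [15, Theorem 2.1.5] applies. ∎

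**Lemma 2.** *Consider convex functions $f$ with $L$-Lipschitz gradient.*

(a) ([13]; [1, Theorem 10.34]) *With $N$ gradient evaluations one can find $x\in B$ such that $f(x)\le\min_Bf+2LR^2/(N+1)^2$.*

(b) ([5, 12]) *There is an absolute $c>0$ with the following property. For large $n$, every deterministic method using $N$ evaluations of $f$ and $\nabla f$ has error at least $cLR^2/N^2$ on some such $f$ with a minimizer in $B$.*

## 2. A Family of Pseudoconvex $\rho$-Convex Functions

In this section we build the functions used in the lower bounds, normalized so that $\mu=R=1$. Fix $\eta\in(0,1)$ and an integer $d\ge1$, and put

$$
a=\frac{\eta}{12},\quad A=\frac3a,\quad k=\lceil2A^2\rceil,\quad l=\lceil44A^4d\rceil,\quad\lambda=kA^2\sqrt d,\quad\delta=\frac1{6\lambda}.
$$

Note that $A>36$. The letter $C$ denotes constants that depend only on $\eta$.

We begin with an auxiliary function, in which a large argument conceals all smaller arguments that follow it. For $z=(z_0,\ldots,z_{d+1})$ and $\{0\}\subseteq I\subseteq\{0,\ldots,d+1\}$ let

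$$
Q_I(z)=\min\Big\{\sum_{b=0}^{d+1}(s_b-s_{b-1})^2:\ s_{-1}=0,\ \ s_b\ge z_b\text{ for }b\in I\Big\}.
$$

We write $Q$ when $I$ contains all the indices.

**Lemma 3.** *The function $Q_I$ is convex and nondecreasing in each argument. If $z_0\ge0$, the following hold.*

(a) *$z_0^2\le Q_I(z)\le(\max_bz_b)^2$.*

(b) *Suppose that each $c\notin I$ has $z_c\le0$, or has $z_c\le z_b$ for some $b\in I$ with $b<c$. Then $Q(z)=Q_I(z)$.*

(c) *There is a vector $\gamma$ with $0\le\gamma_0\le2z_0$ and $Q(z+\zeta)\le Q(z)+\langle\gamma,\zeta\rangle+4\|\zeta\|^2$ for all $\zeta$.*

*Proof.* Convexity and monotonicity follow from the definition. For (a), keep only the first term of the sum, or take $s_0=\cdots=s_{d+1}=\max_bz_b$.

Replacing each $s_b$ by $\max\{0,s_0,\ldots,s_b\}$ preserves feasibility and increases no term. So we may require $0\le s_0\le\cdots\le s_{d+1}$. The constraints omitted in (b) are then redundant.

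For (c), let $s$ be an optimal sequence of this kind and let $\gamma$ be the gradient of the sum at $s$. Since $s+\zeta$ is feasible for $z+\zeta$, the inequality follows by expanding the sum. By optimality $\gamma_0\ge0$, with equality unless $s_0=z_0$. Finally, $\gamma_0=2s_0-2(s_1-s_0)\le2s_0$. ∎

Next we define two continuously differentiable functions of a real variable. Let $\phi=0$ on $(-\infty,a]$, with $\phi''=A$ on $(a,1)$ and $\phi''=0$ on $(1,\infty)$. Then $\phi$ is convex, $0\le\phi'\le A$, $\phi(2a)=3a/2$, and $\phi(1)\le A/2$.

Put $\theta(t)=\min\{1,(t-3a)_+/a\}$. Let $w=0$ on $(-\infty,3a]$ and

$$
w''(t)=\begin{cases}2\theta(t)^2,&3a<t<1-2a,\\ -w'(1-2a)/a,&1-2a<t<1-a,\\ 0,&t>1-a.\end{cases}
$$

Then $0\le w'\le2$, and $-2/a\le w''\le2\theta^2\le2$ wherever $w''$ exists. The maximum of $w$ is $w^*=w(1-a)$. Since $w''=2$ on $(4a,1-2a)$,

$$
1-\eta\le(1-6a)^2\le w^*\le1. \tag{2}
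$$

Integration also gives

$$
w'(t)\ge\tfrac23a\,\theta(t)^3\quad\text{for }3a\le t\le1-2a. \tag{3}
$$

The family is indexed by a sequence $J=(j_1,\ldots,j_d)\in\{1,\ldots,k\}^d$ and a unit vector $e\in\{\pm l^{-1/2}\}^l$. Let $n=dk+l$, so that $n\le Cd$. For $x=(x',v)\in\mathbb R^{dk}\times\mathbb R^l$ write

$$
\xi_{bj}=\lambda x'_{bj}\quad(1\le b\le d,\ 1\le j\le k),\qquad t=\langle e,v\rangle .
$$

Consider the convex functions

$$
\begin{aligned}
\ell_{bj}&=\phi(t)-\xi_{bj}\quad(1\le j\le k,\ j\ne j_b),&\qquad \ell_{bj_b}&=k\phi(t)-\xi_{bj_b},\\
\ell_{b0}&=\phi(t)+\frac1k\sum_{j=1}^k\xi_{bj}-2A,&\ell_0&=\phi(t)+\sqrt{1+\|v\|^2}-A .
\end{aligned} \tag{4}
$$

List them as $\ell=(\ell_\alpha)$ and set

$$
h=\Big(\sum_\alpha(\ell_\alpha)_+^2\Big)^{1/2}.
$$

The map $\ell$ has Lipschitz constant at most $2\lambda+2kA\sqrt d+1\le3\lambda$. Thus $h$ is convex and $3\lambda$-Lipschitz, and $h(0)=0$. We also need the affine functions

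$$
z_b=\delta\,8^{-b}\Big(7-\frac{\xi_{bj_b}}A\Big)\quad(1\le b\le d),\qquad z_{d+1}=\delta\,8^{-d-1}\,\frac{1-a-t}A .
$$

Together they form a $1$-Lipschitz map.

Suppose that $h(x)\le1$. Then every $\ell_\alpha\le1$, and $\phi\ge0$ gives

$$
\xi_{bj}+1\ge0,\qquad\sum_j(\xi_{bj}+1)\le k(2A+2),\qquad\|v\|\le A+1. \tag{5}
$$

Each block $(\xi_{b1},\ldots,\xi_{bk})$ therefore has norm at most $3kA$. It follows that

$$
\|x'\|\le a,\qquad\|x\|\le A+2,\qquad z_b\le\delta\,8^{1-b}\quad(1\le b\le d+1). \tag{6}
$$

If in addition $t\ge2a$, then $\xi_{bj_b}\ge k\phi(2a)-1\ge9A-1>7A$. Hence

$$
z_1,\ldots,z_d<0\quad\text{whenever }h\le1\text{ and }t\ge2a. \tag{7}
$$

Let $H(r)=r^2$ for $0\le r\le1$ and $H(r)=2r-1$ for $r\ge1$. Define

$$
E=\begin{cases}Q(h,z_1,\ldots,z_{d+1})&\text{where }h<1,\\ H(h)&\text{where }h>\tfrac12,\end{cases}\qquad G=E-w(t). \tag{8}
$$

The two formulas agree on their overlap by (6) and Lemma 3(a). Both are locally convex, so $E$ is convex. Moreover,

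$$
0\le E\le2h+1\le6\lambda\|x\|+1.
$$

Finally we remove the dependence on $(J,e)$ far from the origin. Let $\chi(r)$ equal $0$ for $r\le-1$, $(r+1)^2/4$ for $|r|\le1$, and $r$ for $r\ge1$. Put

$$
\Omega(x)=14\lambda\big(\sqrt{1+\|x\|^2}-3A\big),\qquad F=G+\chi(\Omega-G). \tag{9}
$$

The map $(r,s)\mapsto r+\chi(s-r)$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument. Where $h\le1$ we have $\Omega\le-2\le G-1$ by (6). Where $\|x\|\ge6A$ we have $\Omega\ge7\lambda\|x\|\ge G+1$. Therefore

$$
F=G\ \text{ where }h\le1,\qquad F=\Omega\ \text{ where }\|x\|\ge6A. \tag{10}
$$

**Theorem 1.** *For every $(J,e)$ the function $F$ has the following properties.*

(a) *It attains its minimum $-w^*\le-(1-\eta)$ at a point $x^*$ with $\|x^*\|\le1$, and $\|x^*\|$ does not depend on $(J,e)$.*

(b) *It is differentiable, $\|\nabla F\|\le C\sqrt d$, and $\nabla F$ is $Cd$-Lipschitz.*

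(c) *It is $(-1)$-convex and pseudoconvex.*

*Remark 1.* For $t<a$ the function has an almost level floor whose section in $x'$ is a product of $d$ simplices. The slight slope of the floor discloses $j_1,j_2,\ldots$ in turn, and $e$ only at the end. In the direction $e$ the function then falls by almost $1$. Pseudoconvexity is the delicate property. It depends on the fall beginning quartically, which is the content of (3).

*Proof.* (a) We have $F\ge G\ge-w^*$. Define $x^*$ by $v=(1-a)e$, $\xi_{bj_b}=k\phi(1-a)$, and $\xi_{bj}=\phi(1-a)$ for $j\ne j_b$. Since $\phi(1-a)\le A/2$, all the functions (4) are nonpositive at $x^*$. So $h=0$ there. Also $z_{d+1}=0$ and (7) holds. Thus $E(x^*)=0$ and $F(x^*)=-w^*$. By (6), $\|x^*\|\le a+(1-a)=1$. The norm is the same for all $(J,e)$ by symmetry.

(b) Fix $x$, and let $\Delta$ denote increments from $x$ to a nearby point. Use Lemma 3(c) if $h(x)<1$, and $H''\le2$ otherwise. In both cases

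$$
\Delta E\le\beta\,\Delta h+(\text{a linear function of }\Delta x)+Cd\,\|\Delta x\|^2, \tag{11}
$$

where $0\le\beta\le2\min\{h(x),1\}$. If $h(x)=0$, the first term vanishes. If $h(x)>0$, then

$$
2h\,\Delta h\le\Delta(h^2)\le2\sum_\alpha(\ell_\alpha)_+\,\Delta\ell_\alpha+\|\Delta\ell\|^2 .
$$

Each $\nabla\ell_\alpha$ is $C$-Lipschitz, $\sum_\alpha(\ell_\alpha)_+\le C\sqrt d\,h$, and $\|\Delta\ell\|\le3\lambda\|\Delta x\|$. Since $\beta\le2$ and $\beta/h\le2$, the term $\beta\,\Delta h$ is also at most a linear function of $\Delta x$ plus $Cd\|\Delta x\|^2$. By (11) and Lemma 1(b), $\nabla E$ exists and is $Cd$-Lipschitz.

Since $E\ge0$, it follows that $\|\nabla E\|^2\le Cd\,E$. Where $h<1$ we have $E\le1$, so $\|\nabla E\|\le C\sqrt d$. Elsewhere $\|\nabla E\|\le6\lambda$. Hence $G$ satisfies the bounds in (b), and so does $\Omega$. They pass to $F$ because

$$
\nabla F=\nabla G+\chi'(\Omega-G)\,(\nabla\Omega-\nabla G),
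$$

and $\chi'$ is $\frac12$-Lipschitz with values in $[0,1]$.

(c) We first record a curvature estimate. Suppose that $h(x)>0$ and that the values of $t$ at $x$ and $x+\Delta x$ lie in $(a,1)$. Put $c_\alpha=(\ell_\alpha(x))_+/h(x)$. Then $\sum c_\alpha\ge1$, and $h\ge\sum c_\alpha\ell_\alpha$ everywhere, with equality at $x$. Each $\ell_\alpha-\phi(t)$ is convex, so

$$
\Delta h\ge\langle\nabla h(x),\Delta x\rangle+\tfrac A2(\Delta t)^2. \tag{12}
$$

The function $G$ is locally convex where $t<3a$ or $t>1-2a$, because $-w$ is locally convex there. On the open set where $h>\frac12$ and $a<t<1$ we have $H'(h)\ge1$. For two points of that set, (12) and $w''\le2$ give

$$
\Delta G\ge\langle\nabla G(x),\Delta x\rangle+\big(\tfrac A2-1\big)(\Delta t)^2 .
$$

Hence $G$, and with it $F$, is locally convex wherever $h>\frac12$. Where $h<1$ we have $F=G$, and $G+\|\cdot\|^2$ is convex because $w''\le2$. Thus $F$ is $(-1)$-convex.

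We now apply Lemma 1(a). By the local convexity just shown, only points $x$ with

$$
h(x)\le\tfrac12,\qquad3a\le t\le1-2a
$$

need attention. Near such a point $F=G$, and $G$ is convex on any line along which $t$ is constant. So consider a line through $x$ parametrized by $r=\Delta t$, and suppose that $G$ is stationary on it at $r=0$. Primes denote derivatives along the line at $r=0$.

Write $z=z_{d+1}$. Then $z>0$ near $x$, and $z'<0$. By (7) and Lemma 3(b) with $I=\{0,d+1\}$, near $x$ we have

$$
E=\min_{s\ge h}\Big\{s^2+\frac{(z-s)_+^2}{d+1}\Big\}. \tag{13}
$$

Without the constraint on $s$, the minimum is $z^2/(d+2)$, attained at $s=z/(d+2)$.

Suppose that $h\le z/(d+2)$ at $x$. Then $E\ge z^2/(d+2)$ near $x$, with equality at $x$. Hence $E'=2zz'/(d+2)<0$ and $G'=E'-w'<0$, contrary to stationarity.

Therefore $h>z/(d+2)$ at $x$, and near $x$ the minimum in (13) is attained at $s=h$. Evaluate at $x$ the numbers

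$$
\kappa=\frac{2(z-h)_+}{d+1}\ge0,\qquad\beta=2h-\kappa>0 .
$$

Stationarity reads $\beta h'+\kappa z'=w'$, so

$$
h'\ge w'/\beta\ge0. \tag{14}
$$

By convexity of the function $(\cdot)_+^2$,

$$
\Delta E\ge\beta\,\Delta h+(\Delta h)^2+\kappa z'r .
$$

Also $\Delta w\le w'r+\theta^2r^2+o(r^2)$, where $\theta=\theta(t)$. Combining these with (12) and (14), we obtain

$$
\Delta G\ge\Big(\frac{A\beta}2+\Big(\frac{w'}\beta\Big)^2-\theta^2\Big)r^2+o(r^2). \tag{15}
$$

The coefficient in (15) is positive. This is clear if $A\beta/2>\theta^2$. Otherwise $0<\beta\le2\theta^2/A$, and (3) gives $w'/\beta\ge aA\theta/3=\theta$, while $A\beta/2>0$. So $r=0$ is a local minimizer, and $F$ is pseudoconvex. ∎

## 3. Single Objective Programs

Here we bound the optimal error for (P) from both sides. We start with the upper bounds, which come from known methods.

**Theorem 2 (Upper Bounds).** *Let $f\in\mathcal F(\mu,L,\nu)$.*

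(a) *One call gives error at most $\mu R^2$.*

(b) *With $N$ evaluations of $f$ and $\nabla f$ one can obtain error at most $L(R/\sqrt N)^{1+\nu}/(1+\nu)$.*

(c) *If $\nu=1$, then $N$ evaluations give error at most $\mu R^2+2(L+2\mu)R^2/(N+1)^2$.*

*Proof.* Let $x^*\in B$ minimize $f$. The convex function $f+\mu\|\cdot\|^2$ majorizes $f$, and its value at $x^*$ is at most $\min f+\mu R^2$. Minimizing it exactly gives (a), and Lemma 2(a) gives (c).

For (b) we repeat the argument of [7, 14]. Put $r=R/\sqrt N$, $x_1=0$, and $x_{i+1}=x_i-r\gamma_i$, where $\gamma_i=\nabla f(x_i)/\|\nabla f(x_i)\|$. If a gradient vanishes, a minimizer has been found. The stated bound is at least $f(x^*+r\gamma_i)-\min f$. So if the error of $x_i$ exceeds it, pseudoconvexity gives $\langle\gamma_i,x_i-x^*\rangle>r$. Then

$$
\|x_{i+1}-x^*\|^2<\|x_i-x^*\|^2-r^2 .
$$

This cannot hold for all $i=1,\ldots,N$, so the best of these points meets the bound. ∎

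Next we show that no method reaches the negative values of $F$ quickly.

**Lemma 4.** *Let $\mu=1$ and $d=\lceil120\bar N\rceil$. For every $(N,q)$-method there is a pair $(J,e)$ such that the output $\hat x$ of the method on $F$ satisfies $F(\hat x)\ge0$ with probability at least $9/10$.*

*Proof.* Choose $J$ and $e$ independently and uniformly. By averaging, it suffices to prove the probability bound over $(J,e)$ for a deterministic method. We regard the output as a further round, consisting of a call with the indicator function of $\hat x$.

*Truncated functions.* Let $h_0$ be the function $h$ with $\phi$ replaced by $0$. It is independent of $(J,e)$ and is $3\lambda$-Lipschitz. The bounds (5) and (6) hold where $h_0\le1$. For $0\le b\le d$, define $F_b$ by (8) and (9) with $h$, $w$, and $Q$ replaced by $h_0$, $0$, and $Q_{\{0,\ldots,b\}}$. Then $F_b$ is convex and nonnegative, and it depends only on $j_1,\ldots,j_b$. By Lemma 3(a) and (6),

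$$
F_0\le F_b\le F_0+\delta^2. \tag{16}
$$

Furthermore, $F=F_b$ in a neighbourhood of any point satisfying one of the following:

(i) $\|x\|>6A$;

(ii) $t<a$ and $h_0>\frac12$;

(iii) $t<a$ and $\xi_{cj_c}<6A$ for some $c$ with $1\le c\le b$.

In case (i) both functions equal $\Omega$, by the argument for (10). Where $t<a$ we have $h=h_0$ and $w=0$, which settles (ii). In case (iii) we may therefore assume $h_0\le\frac12$. Then $z_c>\delta8^{-c}$, and by (6) this exceeds every later $z_i$. Lemma 3(b) applies throughout a neighbourhood.

For a closed proper $1$-convex $\psi$, let $x^b(\psi)$ be the unique minimizer of $F_b+\psi$. Since $F_0+\psi$ is $1$-convex, (16) gives

$$
\|x^b-x^0\|^2\le(F_0+\psi)(x^b)-(F_0+\psi)(x^0)\le(F_b-F_0)(x^0)\le\delta^2. \tag{17}
$$

The point $x^0(\psi)$ depends on $\psi$ alone.

*A simulated run.* We answer the method by a rule that does not involve $e$. Keep a counter $b$, initially $0$. At the start of a round, declare a call $\psi$ *open* if $h_0(x^0(\psi))\le1$. While some call is open, increase $b$ by one, disclose $j_b$, and close every call with $\xi_{bj_b}(x^0(\psi))\le5A$. Abort if $b=d$ and a call remains open. Otherwise answer each call with $x^b(\psi)$ and the germ of $F_b$ there.

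The calls of a round are determined by the indices disclosed earlier. For an open call, (5) shows that in every block at least half of the indices $j$ have $\xi_{bj}(x^0)\le5A$. So, given the past, each new index closes that call with probability at least $\frac12$. The probability that a round discloses more than $s$ indices is thus at most $q2^{-s}$. The expected number disclosed in a round is at most

$$
\sum_{s\ge0}\min\{1,q2^{-s}\}\le\log_2q+3\le3\log_2(2q).
$$

There are $N+1\le2N$ rounds. By Markov's inequality, the run aborts with probability at most $6\bar N/d\le1/20$.

The simulated run is independent of $e$. For each of its points $x^0$ with $\|x^0\|\le7A$, Hoeffding's inequality gives

$$
\Pr\{t(x^0)\ge a/2\}\le\exp\Big(-\frac{l\,a^2}{392A^2}\Big)\le\exp(-d).
$$

There are at most $(N+1)q\le4^{\bar N}$ calls, and $4^{\bar N}\exp(-d)\le1/20$. Hence, with probability at least $9/10$, the run does not abort and each call satisfies

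$$
\|x^0\|>7A\quad\text{or}\quad t(x^0)<a/2. \tag{18}
$$

*Comparison with the true run.* Assume this event, and consider an answer $x^b$. We use (17). If $\|x^0\|>7A$, then $x^b$ satisfies (i). Otherwise $t(x^b)<a/2+\delta<a$. If now $h_0(x^0)>1$, then $h_0(x^b)>1-3\lambda\delta=\frac12$, which is (ii). If $h_0(x^0)\le1$, the call was closed by some $c\le b$. Then $\xi_{cj_c}(x^b)\le5A+\lambda\delta<6A$, which is (iii).

In every case $F=F_b$ near $x^b$. So $x^b$ is a strict local minimizer of the convex function $F+\psi$, and hence its only minimizer. By induction on the rounds, the simulated run is the true run on $F$. At the output, $F(\hat x)=F_b(\hat x)\ge0$. ∎

**Theorem 3 (Lower Bound).** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $\mu,L,R>0$, $0\le\nu\le1$, and $N,q\ge1$. In a dimension $n\le C_\eta\bar N$, every $(N,q)$-method has, on some $f\in\mathcal F(\mu,L,\nu)$, error at least*

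$$
(1-\eta)\min\Big\{\mu R^2,\ c_\eta L\big(R/\sqrt{\bar N}\big)^{1+\nu}\Big\} \tag{19}
$$

*with probability at least $9/10$.*

*Remark 2.* By Theorem 2(a), the factor $1-\eta$ cannot be replaced by any number greater than $1$. When the first term of the minimum is the smaller, all $Nq$ calls together guarantee almost nothing more than one call does.

*Proof.* Write the minimum in (19) as $\mu'R^2$, so that $0<\mu'\le\mu$. Take $d$ as in Lemma 4 and put

$$
f(x)=\mu'R^2F(x/R).
$$

By Theorem 1, $f$ is pseudoconvex and $(-\mu)$-convex, and it has a minimizer in $B$. The two bounds in Theorem 1(b) give

$$
\begin{aligned}
\|\nabla f(x)-\nabla f(u)\|&\le\big(2C\mu'R\sqrt d\big)^{1-\nu}\big(C\mu'd\,\|x-u\|\big)^\nu\\
&\le2C\mu'R^{1-\nu}d^{(1+\nu)/2}\|x-u\|^\nu .
\end{aligned}
$$

Since $d\le121\bar N$, the choice $c_\eta=1/(242C)$ ensures that $f\in\mathcal F(\mu,L,\nu)$.

A call $\psi$ for $f$ is a call for $F$ with the $1$-convex function $\psi(R\,\cdot)/(\mu'R^2)$. By Lemma 4, for some $(J,e)$ the output has $f\ge0$ with probability at least $9/10$. By Theorem 1(a), $\min f\le-(1-\eta)\mu'R^2$. ∎

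Let $\mathcal E_{\rm call}(N)$ be the optimal worst case error on $\mathcal F(\mu,L,\nu)$ of deterministic methods making $N$ calls, with the supremum taken over all dimensions. Define $\mathcal E_{\rm grad}(N)$ in the same way for $N$ evaluations of $f$ and $\nabla f$. The sign $\asymp$ denotes equality up to absolute constant factors.

**Corollary 1.** *For $0\le\nu\le1$,*

$$
\mathcal E_{\rm call}(N)\asymp\min\big\{\mu R^2,\ L(R/\sqrt N)^{1+\nu}\big\}.
$$

*Proof.* Combine Theorem 2(a) and (b) with Theorem 3 for $\eta=\frac12$ and $q=1$. ∎

**Corollary 2.** *For $\nu=1$,*

$$
\mathcal E_{\rm grad}(N)\asymp\frac{LR^2}{N^2}+\min\Big\{\mu R^2,\ \frac{LR^2}N\Big\}. \tag{20}
$$

*Moreover, fix $s>0$ and let $L/\mu\to\infty$. The number of evaluations needed to guarantee error $s\mu R^2$ is of order $\sqrt{L/\mu}$ if $s>1$, and of order $L/\mu$ if $s<1$.*

*Proof.* For the upper bound in (20), use Theorem 2(b) when $\mu\ge L/N$ and Theorem 2(c) otherwise. The class contains the convex functions of Lemma 2(b), which gives the first term of the lower bound. Theorem 3 gives the second.

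For $s>1$ the last assertion follows from Theorem 2(c) and Lemma 2(b). For $s<1$ it follows from Theorem 2(b) and Theorem 3 with $\eta<1-s$. ∎

## 4. Multiobjective Programs

We now return to (VOP) and show that the sum (1) takes the place of $-\mu$. The moduli $\rho_i,\sigma_j$ may have either sign and are known to the method. The multipliers $\tau,y$ are fixed as in (1).

The objectives of the Wolfe dual at a point $u$ are $f_i(u)+\sum_jy_jg_j(u)$. Their $\tau$-weighted sum is

$$
\Lambda(u)=\sum_{i=1}^p\tau_if_i(u)+\sum_{j=1}^my_jg_j(u).
$$

We measure the failure of weak duality at $u$ by

$$
\Gamma(u)=\sup\Big\{\Lambda(u)-\sum_{i=1}^p\tau_if_i(x):\ x\in B\text{ feasible for (VOP)}\Big\}.
$$

If $\Gamma(u)\le0$, no feasible point of $B$ dominates the Wolfe objective vector. If $m=0$, then $\Gamma(u)$ bounds the weighted improvement that any point of $B$ can make on $u$, so it measures how far $u$ is from being efficient. When $\bar\rho\ge0$, every stationary point of $\Lambda$ has $\Gamma\le0$; this is the situation of [6, Theorem 2].

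A *call* for (VOP) consists of weights $\tau'\ge0$, $y'\ge0$ and a closed proper $\sigma$-convex function $\psi$ such that

$$
\sigma+\sum_i\tau_i'\rho_i+\sum_jy_j'\sigma_j\ge0. \tag{21}
$$

It returns the least norm minimizer of $\sum_i\tau_i'f_i+\sum_jy_j'g_j+\psi$, with the germs of all the $f_i$ and $g_j$ there, or reports that no minimizer exists. The $(N,q)$-methods are defined as before.

**Theorem 4 (Upper Bound).** *Let $\bar\rho<0$. One call gives a point $u$ with $\Gamma(u)\le|\bar\rho|R^2$. If all the gradients are $L$-Lipschitz, then $N$ evaluations of them give a point $u$ with*

$$
\Gamma(u)\le|\bar\rho|R^2+\frac{2L'R^2}{(N+1)^2},\qquad L'=L\Big(1+\sum_jy_j\Big)+2|\bar\rho| .
$$

*Proof.* The function $\Lambda+|\bar\rho|\,\|\cdot\|^2$ is convex. If $u$ minimizes it over $B$ to within $\varepsilon$, then every feasible $x\in B$ satisfies

$$
\Lambda(u)\le\Lambda(x)+|\bar\rho|R^2+\varepsilon\le\sum_i\tau_if_i(x)+|\bar\rho|R^2+\varepsilon .
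$$

One call achieves $\varepsilon=0$, and Lemma 2(a) gives the second assertion. ∎

Theorem 4 makes no use of pseudoconvexity. The next result shows that assuming it for every function does not lower the level.

**Theorem 5 (Lower Bound).** *Let $\bar\rho<0$ and $\eta\in(0,1)$. Let $S$ be the sum of the absolute values of the negative terms in (1), and let $M$ be the largest of the $|\rho_i|$ and $|\sigma_j|$. There is $c>0$, depending only on $\eta|\bar\rho|/S$, such that the following holds in a suitable dimension whenever $\bar N\le cL/M$.*

*For every $(N,q)$-method there is a program (VOP) whose functions have the given moduli, have $L$-Lipschitz gradients, and are all pseudoconvex, and for which the output $u$ satisfies*

$$
\Gamma(u)\ge(1-\eta)|\bar\rho|R^2 \tag{22}
$$

*with probability at least $9/10$. With at least the same probability, (22) holds and a feasible point $\bar x\in B$ also satisfies*

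$$
f_i(\bar x)\le f_i(u)-(1-\eta)|\rho_i|R^2\quad\text{for every }i\text{ with }\rho_i\le0. \tag{23}
$$

*Proof.* Use the family of Section 2 with $\eta'=\eta|\bar\rho|/S\le\eta$ in place of $\eta$, and with $d=\lceil120\bar N\rceil$. Put $\bar x=Rx^*$ and

$$
\Phi(x)=R^2\big(F(x/R)+w^*\big),\qquad\Psi(x)=\|x\|^2-\|\bar x\|^2 .
$$

By Theorem 1(a), $\Psi$ does not depend on $(J,e)$. Let each objective or constraint with prescribed modulus $s$ be $|s|\Phi$ if $s<0$, and $s\Psi$ if $s\ge0$.

By Theorem 1, these functions are pseudoconvex and have the required moduli. Their gradients are $CMd$-Lipschitz, where $C$ depends only on $\eta'$. They are therefore $L$-Lipschitz when $c$ is small enough. All the functions vanish at $\bar x$, so $\bar x$ is feasible.

A call minimizes $\mu'\Phi+\tilde\psi$, where $\mu'\ge0$ and $\tilde\psi$ are determined by the call alone. By (21), $\tilde\psi$ is $\mu'$-convex. If $\mu'>0$, this is a call for $F$ after rescaling. If $\mu'=0$, the minimizer does not depend on $(J,e)$, and the call yields at most the germ of $F$ at one point. So Lemma 4 applies. For some $(J,e)$, with probability at least $9/10$,

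$$
\Phi(u)\ge(1-\eta')R^2 .
$$

This gives (23). The positive terms in (1) sum to $S-|\bar\rho|$, and $\Psi\ge-R^2$. Hence

$$
\Gamma(u)\ge\Lambda(u)\ge S(1-\eta')R^2-(S-|\bar\rho|)R^2=(1-\eta)|\bar\rho|R^2,
$$

which is (22). ∎
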